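# Exact minimax rates for coefficient-based regression with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coefficient-based regression accepts any continuous kernel, whether or not it is symmetric or positive semi-definite. Its target classes are defined by an integral operator that depends on the unknown marginal distribution. We determine the minimax risk over these classes for every kernel, every sample size and every regularity index $r>0$, up to factors depending only on $r$. The answer is expressed through the median singular values of finite kernel matrices. In particular, the optimal exponent is $4r/(4r+p)$, where $p$ is the order of an entire function formed from the maximal determinants of the kernel. No smoothness, covering, trace or embedding condition is needed. The risk is attained by a linear estimator that supplements the sample with centers of maximal volume, and knowing the marginal does not improve its order. For marginals of smaller capacity this knowledge can help, and we find the sharp exponent there as well.

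## 1. Introduction

We study how fast a regression function can be learned with a given kernel when nothing is assumed about that kernel except continuity.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. An estimator $f_{\mathbf z}$ is built from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Its excess generalization error is $\|f_{\mathbf z}-f_\rho\|^2$, where $\|\cdot\|$ is the norm of $L^2_{\rho_X}$.

Fix a nonzero continuous function $K:X\times X\to\mathbb R$, and write $K_t=K(\cdot,t)$ and $\kappa=\max|K|$. Coefficient-based regularization minimizes

$$
\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda m\sum_{i=1}^m\alpha_i^2
\quad\text{over } f=\sum_{i=1}^m\alpha_iK_{x_i}. \tag{1.1}
$$

Let $L_Kg=\int K_t\,g(t)\,d\rho_X(t)$. Then $L_KL_K^*$ is the integral operator $L_{\tilde K}$ of the Mercer kernel $\tilde K(u,v)=\int K(u,t)K(v,t)\,d\rho_X(t)$. The standard regularity condition for (1.1) is

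$$
f_\rho=L_{\tilde K}^{\,r}g,\qquad \|g\|\le R. \tag{1.2}
$$

Sun and Wu [17] obtained capacity independent rates under (1.2). Shi [13] measured capacity by the $\ell^2$-empirical covering numbers of

$$
B_1=\Big\{\sum_{i=1}^dc_iK_{t_i}:\ d\in\mathbb N,\ t_i\in X,\ d\sum_{i=1}^dc_i^2\le1\Big\}.
$$

When $\log\mathcal N_2(B_1,\epsilon)=O(\epsilon^{-p})$ with $p<2$, his exponent is arbitrarily close to $2\min\{2r,1\}/(2+p)$.

Guo and Shi [7] and later work [8] used the singular system $(\sigma_i,\phi_i,\psi_i)$ of $L_K$ instead. This approach gives the exponent $4r/(4r+p_0)$ for $1/4\le r\le1$, provided that $\sigma_i=O(i^{-1/p_0})$ with $p_0<1$ and

$$
\sup_x\sum_i\sigma_i\big(\phi_i(x)^2+\psi_i(x)^2\big)<\infty. \tag{1.3}
$$

Related rates are known for independent random features [11,21] and for Mercer kernels [2,3,16], with embedding conditions when $r$ is small. For Mercer kernels, marginal-free capacities have been defined through determinants [15] and Kolmogorov widths [18].

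These results do not tell us the best rate for a given general kernel. The difficulty is that the learner does not know the function class (1.2). A center of probability $1/m$ can carry the whole target and still be absent from the sample.

Our aim is to determine

$$
\mathcal R_m=\inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal P(r,R)}\mathbb E\|f_{\mathbf z}-f_\rho\|^2,
$$

where $\mathcal P(r,R)$ consists of all $\rho$ on $X\times[-M,M]$ satisfying (1.2). For tuples $\mathbf x,\mathbf t$ of points, with repetitions allowed, put $K[\mathbf x,\mathbf t]=(K(x_i,t_j))_{i,j}$. Let $\sigma_k(A)$ be the $k$-th largest singular value of a matrix $A$, taken to be zero beyond its rank. Define

$$
\tau_k=\frac1{2k}\max_{\mathbf x,\mathbf t\in X^{2k}}\sigma_k\big(K[\mathbf x,\mathbf t]\big),
\qquad
\Psi_m=\max_{1\le k\le m}\min\Big\{\frac{M^2k}{m},\ R^2\tau_k^{4r}\Big\}. \tag{1.4}
$$

**Theorem 1.** *For every $r>0$ there are constants $c_r,C_r>0$ such that, for all $X$, $K$, $M$, $R$ and $m$,*

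$$
c_r\Psi_m\le\mathcal R_m\le C_r\Psi_m .
$$

*The upper bound is attained by an estimator that is linear in the outputs. The lower bound holds even for estimators that are given $\rho_X$.*

Thus unlabeled data cannot improve the order of $\mathcal R_m$. Also, a kernel and its transpose are equally hard to learn with, although their target classes may be very different.

The exponent can be read from the classical majorant of Fredholm's series [5]. Set

$$
\Delta_k=\max_{\mathbf x,\mathbf t\in X^k}\big|\det K[\mathbf x,\mathbf t]\big|,
\qquad F_K(z)=1+\sum_{k\ge1}\frac{\Delta_k}{k!}z^k .
$$

By Hadamard's inequality, $F_K$ is an entire function of some order $p_K\in[0,2]$.

**Theorem 2.** *Fix $r,R,M>0$ and $0<p\le2$. The following are equivalent:*

(a) $\log F_K(z)=O(z^p)$ *as* $z\to+\infty$;

(b) $\tau_k=O(k^{-1/p})$;

(c) $\mathcal R_m=O(m^{-4r/(4r+p)})$.

*Consequently,*

$$
\liminf_{m\to\infty}\frac{\log(1/\mathcal R_m)}{\log m}=\frac{4r}{4r+p_K}. \tag{1.5}
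$$

Below, $C^s$ denotes the Hölder space. For integer $s$ we only require Lipschitz derivatives of order $s-1$.

**Corollary 1.** *Let $X\subset\mathbb R^n$, and suppose that the functions $K(x,\cdot)$ extend to a bounded subset of $C^s(\mathbb R^n)$, $s>0$. Then for every $r>0$,*

$$
\mathcal R_m=O\Big(m^{-\frac{2r(n+2s)}{2r(n+2s)+n}}\Big). \tag{1.6}
$$

*For each noninteger $s$, this is the exact order for some symmetric $C^s$ kernel on $[0,1]^n$. If $K$ is real analytic near $X\times X$, as the sigmoid kernel is, then $\mathcal R_m=O((\log m)^n/m)$ for every $r>0$.*

The exponent in (1.6) equals the limiting exponent of [13] when $r=1/2$ and $s\le1$. It is strictly larger in all other cases. For $C^\infty$ kernels, rates arbitrarily close to $m^{-1}$ hold for every $r>0$, whereas [13] requires $r\ge1/2$.

The same capacity also controls how much can be gained from a favorable marginal.

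**Theorem 3.** *Suppose that $\tau_k=O(k^{-1/p})$, where $0<p_0\le p\le2$ and $p_0<2$. Over those $\rho\in\mathcal P(r,R)$ for which $\sigma_i\le c\,i^{-1/p_0}$ for all $i$, with $c\ge1$ fixed, the minimax risk is*

$$
O\big(m^{-4r/(4r+\bar p)}\big),\qquad \bar p=\max\{p_0,\ (1-2r)p\}. \tag{1.7}
$$

*For every $p<2$ there is a kernel with $\tau_k=O(k^{-1/p})$ for which (1.7) is the exact order for all $r>0$ and $p_0\le p$.*

If $\rho_X$ is known, estimating the first $k$ coefficients $\langle f_\rho,\phi_i\rangle$ by sample means has risk at most $M^2k/m+R^2\sigma_{k+1}^{4r}$. This gives (1.7) with $p_0$ in place of $\bar p$. Theorem 3 shows that for $r\ge1/2$ this rate is attainable without knowing $\rho_X$ and without (1.3). For $r<1/2$, no estimator attains it in general.

## 2. Key analysis

We use the singular system $L_K\psi_i=\sigma_i\phi_i$, $L_K^*\phi_i=\sigma_i\psi_i$, where $\kappa\ge\sigma_1\ge\sigma_2\ge\dots>0$. The functions $\phi_i,\psi_i$ are taken continuous, so that these identities hold everywhere on $X$. Let $K^{(j)}(x,t)$ equal $K(x,t)$ for even $j$ and $K(t,x)$ for odd $j$.

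For $\lambda>0$, define

$$
f_j=\sum_{\sigma_i^2>\lambda}\sigma_i^{-j}\langle f_\rho,\phi_i\rangle\,\chi_i^{(j)},\qquad j\ge0,
$$

where $\chi_i^{(j)}$ is $\phi_i$ for even $j$ and $\psi_i$ for odd $j$. The sums are finite, and

$$
f_j(x)=\int K^{(j)}(x,t)f_{j+1}(t)\,d\rho_X(t),
\qquad \|f_{j+1}\|\le\lambda^{-1/2}\|f_j\|. \tag{2.1}
$$

### 2.1. The estimator and its error decomposition

No estimator confined to the span of the $K_{x_i}$ can satisfy Theorem 1. To see this, take $K(x,t)=t$ on $[0,1]$, for which $\Psi_m\le M^2/m$. Let $\rho_X=(1-\eta)\delta_0+\eta\delta_1$ with $\eta=1/(2m)$. Then $\tilde K\equiv\eta$, so $y\equiv R\eta^r$ is admissible for large $m$. With probability at least $1/2$ all the $K_{x_i}$ vanish, and the risk is at least $R^2(2m)^{-2r}/2$. For $r<1/2$ this is much larger than $1/m$. We therefore allow further centers.

The estimator has parameters $k\ge1$, $1\le\ell<m$ and $\lambda>0$. Take $\ell+1$ disjoint blocks of the sample, each of size $b=\lfloor m/(\ell+1)\rfloor$. To predict at a point $x_0$, let $\mathbf x^0=(x_0,x_1,\dots,x_b)$ be that point followed by the inputs of the first block. Let $\mathbf x^1,\dots,\mathbf x^\ell$ be the inputs of the other blocks.

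Let $H_j$ be the space of real vectors indexed by $\mathbf x^j$, with the root mean square norm. For $0\le j<\ell$, set

$$
v_j(t)=K^{(j)}(\cdot,t)|_{\mathbf x^j}\in H_j,
\qquad
G_j:H_{j+1}\to H_j,\quad G_ju=\frac1b\sum_{i=1}^bu_i\,v_j(x_i^{j+1}).
$$

We use two subspaces of $H_j$.

- $U_j$ is spanned by the left singular vectors of $G_j$ whose singular values exceed $\sqrt\lambda/2$.
- $W_j$ is spanned by $v_j(t_1),\dots,v_j(t_{2k-1})$, where $t_1,\dots,t_{2k-1}\in X$ maximize the Gram determinant of these vectors. If the span of all the $v_j(t)$ has dimension at most $2k-1$, then $W_j$ is that span.

The Gram determinant is a continuous function of the centers and of the empirical measure of $\mathbf x^j$. We choose the maximizer as a Borel function of this measure, so the choice does not depend on the order of the points.

Define recursively

$$
V_\ell=\{0\},\qquad V_j=W_j+U_j+G_jV_{j+1}. \tag{2.2}
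$$

If $P=(P_{ij})_{i,j=0}^b$ is the orthogonal projection onto $V_0$, the prediction is

$$
f_{\mathbf z}(x_0)=\sum_{j=1}^bP_{0j}y_j. \tag{2.3}
$$

In other words, we give the query point the label zero and fit a kernel expansion from $V_0$ by least squares. The zero label is the device of Vovk [20] and Azoury and Warmuth [1]. The exchangeability argument below follows [4,9]. The new ingredient is the space (2.2), which approximates a target class that we do not know.

Define the hypothesis error and the sample error by

$$
\mathcal H=\mathbb E\operatorname{dist}^2(f_0|_{\mathbf x^0},V_0),
\qquad \mathcal S=\frac{M^2}{b}\,\mathbb E\dim V_0,
$$

where $x_0$ is an independent draw from $\rho_X$.

**Proposition 1.** *The estimator (2.3) satisfies*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2\le4\|f_\rho-f_0\|^2+4\mathcal H+2\mathcal S .
$$

**Proof.** Let $(x_0,y_0)$ be an independent draw from $\rho$, and put $h=f_\rho|_{\mathbf x^0}$. Permuting $\mathbf x^0$ leaves $V_1$ unchanged and permutes the coordinates of $V_0$. By exchangeability,

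$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2
=\frac1{b+1}\,\mathbb E\sum_{i=0}^b\Big(\sum_{j\ne i}P_{ij}y_j-h_i\Big)^2 .
$$

Given all inputs, the expression in parentheses has mean $(Ph-h)_i-P_{ii}h_i$ and variance at most $M^2\sum_{j\ne i}P_{ij}^2$. Since $|h_i|\le M$ and $\sum_{i,j}P_{ij}^2=\dim V_0$, the right side is at most $2\,\mathbb E\operatorname{dist}^2(h,V_0)+2\mathcal S$. The triangle inequality gives $\mathbb E\operatorname{dist}^2(h,V_0)\le2\|f_\rho-f_0\|^2+2\mathcal H$. $\square$

### 2.2. Measuring capacity by finite kernel matrices

It is convenient to allow matrices of all shapes. Put

$$
\omega_k=\sup_{N,N'}\ \sup_{\mathbf x\in X^N,\ \mathbf t\in X^{N'}}\frac{\sigma_k(K[\mathbf x,\mathbf t])}{\sqrt{NN'}} .
$$

This sequence is nonincreasing and is unchanged when $K$ is transposed. The $k$-th singular value of each $G_j$ is at most $\omega_k$. Similar quantities, and their relation to determinants, belong to the theory of $s$-numbers [10].

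We use the restricted invertibility theorem in the form given by Spielman and Srivastava [14]. If $q_1,\dots,q_N\in\mathbb R^d$ satisfy $\sum_iq_iq_i^T=I$ and $0<\epsilon<1$, then some $\lfloor\epsilon^2d\rfloor$ of them have Gram matrix at least $(1-\epsilon)^2(d/N)I$.

**Lemma 1.** *We have $\tau_1=\kappa$ and $\ \omega_{4k}/6\le\tau_k\le\omega_k\le\kappa/\sqrt k$.*

**Proof.** The last inequality follows from the Frobenius norm, and the middle one from the definitions. Constant tuples give $\tau_1=\kappa$.

Let $A$ have $N'$ columns and $\sigma_{2k}(A)>0$. Let the rows of $Q$ be its first $2k$ right singular vectors. Then $QQ^T=I$ and $A^TA\succeq\sigma_{2k}(A)^2Q^TQ$. Apply restricted invertibility to the columns of $Q$ with $\epsilon^2=1/2$. Since $(\sqrt2-1)^2>1/6$, we obtain a submatrix $A'$ consisting of $k$ columns of $A$ with

$$
\frac{\sigma_k(A')}{\sqrt k}\ge\frac{\sigma_{2k}(A)}{\sqrt{6N'}} .
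$$

Now start from an $N\times N'$ kernel matrix $A$ with $\sigma_{4k}(A)>0$. Use this step to select $2k$ columns, and then apply it to the transpose to select $k$ rows. The resulting $k\times2k$ matrix $B$ satisfies

$$
\frac{\sigma_k(B)}{\sqrt2\,k}\ge\frac{\sigma_{4k}(A)}{6\sqrt{NN'}} .
$$

Listing each row of $B$ twice shows that the left side is at most $\tau_k$. $\square$

**Lemma 2.** *Suppose that $K=K'+K''$, where $K'$ has rank at most $k$. If $|K''|\le\epsilon$, then $\omega_{2k}\le\epsilon/\sqrt k$. If $K''(x,t)=\langle u(x),v(t)\rangle$ in a Hilbert space, with $|u(x)||v(t)|\le\epsilon$, then $\omega_{2k}\le\epsilon/k$.*

**Proof.** We have $\sigma_{2k}(K[\mathbf x,\mathbf t])\le\sigma_k(K''[\mathbf x,\mathbf t])$. The number $\epsilon\sqrt{NN'}$ bounds the Frobenius norm of the latter matrix in the first case, and its nuclear norm in the second. $\square$

In particular, $\tau_k=O(1/k)$ for Mercer kernels and their differences.

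**Remark 1.** The covering condition of [13] implies condition (b) of Theorem 2 with the same $p$. Indeed, for a maximizing tuple $\mathbf x$ in (1.4), the set $B_1|_{\mathbf x}$ contains a $k$-dimensional ball of radius $\tau_k$ in the root mean square norm. Hence $\log\mathcal N_2(B_1,\tau_k/2)\ge k\log2$ whenever $\tau_k>0$.

The converse fails. Let $X$ be the unit ball of $\ell^2$ with the weak topology, and let $K(x,t)=\sum_jj^{-\beta}x_jt_j$ with $\beta>0$. Lemma 2 gives $\tau_k=O(k^{-\beta-1})$. On the first $k$ basis vectors, however, the functions $K_t\in B_1$ fill a ball of radius $k^{-\beta-1/2}$. So (b) holds with $p=1/(\beta+1)$, while the covering exponent is at least $1/(\beta+1/2)$.

### 2.3. Statement of the general bounds

Define the approximation error of order $\ell$ and two dimensions by

$$
\mathcal D_\ell(\lambda)=\|f_\rho-f_0\|^2+\lambda^\ell\|f_\ell\|^2,
$$

$$
\mathcal N(\lambda)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda},
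\qquad d(\lambda)=\#\{i:\omega_i>\sqrt\lambda/2\}.
$$

**Theorem 4.** *For every continuous kernel and every $\rho$ on $X\times[-M,M]$, the estimator (2.3) satisfies*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2
\le4\mathcal D_\ell(\lambda)+\frac{128\,k\omega_k^2}{b\lambda}\mathcal D_1(\lambda)
+\frac{2\ell M^2}{b}\Big(2k+\min\{5\mathcal N(\lambda),d(\lambda)\}\Big). \tag{2.4}
$$

*In particular, for $\lambda=4\omega_k^2$,*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2\le4\mathcal D_\ell(4\omega_k^2)+152\,\ell^2\frac{M^2k}{m}. \tag{2.5}
$$

If $\omega_k=0$, then $V_0=W_0$ and the estimator does not depend on $\lambda$. In that case (2.5) is understood as the limit $\lambda\to0$.

A validation step gives adaptivity and logarithmic dependence on the confidence.

**Theorem 5.** *For $0<\delta<1$ there is an estimator, depending only on $K$, $M$ and $\delta$, with the following property. For all $r,R>0$ and $\rho\in\mathcal P(r,R)$, with confidence $1-\delta$,*

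$$
\|f_{\mathbf z}-f_\rho\|^2\le C_r'\log(2/\delta)\Big(\Psi_m+\frac{M^2}{m}\Big),
$$

*where $C_r'$ depends only on $r$.*

Both theorems are proved in Section 6.

## 3. Estimates for the approximation error

**Proposition 2.** *For every $\rho$, we have $\mathcal D_\ell(\lambda)\le\|f_\rho\|^2=\mathcal D_\ell(\kappa^2)\le M^2$. Under (1.2),*

$$
\mathcal D_\ell(\lambda)\le R^2\lambda^{2r}\quad\text{if }\ell\ge2r,
\qquad
\mathcal D_1(\lambda)\le R^2\kappa^{4r-2}\lambda\quad\text{if }r\ge\tfrac12 .
$$

**Proof.** Let $h(u)=\min\{1,\lambda/u\}$ and $h(0)=1$. By the definition of $f_0$ and $f_\ell$,

$$
\mathcal D_\ell(\lambda)=\big\langle f_\rho,\,h(L_{\tilde K})^\ell f_\rho\big\rangle .
$$

The spectrum of $L_{\tilde K}$ lies in $[0,\kappa^2]$, which gives the first assertion. On this interval, $u^{2r}h(u)^\ell\le\lambda^{2r}$ when $\ell\ge2r$, and $u^{2r}h(u)\le\kappa^{4r-2}\lambda$ when $r\ge1/2$. $\square$

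The approximation error used in [13] is $\mathcal D(\lambda)=\langle f_\rho,\lambda(\lambda I+L_{\tilde K})^{-1}f_\rho\rangle$. It satisfies $\mathcal D\le\mathcal D_1\le2\mathcal D$.

## 4. Estimates for the hypothesis error

The added centers approximate every kernel section, including those whose centers are too rare to be sampled. The proof uses the maximal volume principle of low-rank approximation [6].

**Lemma 3.** *For every $j<\ell$ and $t\in X$, we have $\operatorname{dist}^2(v_j(t),W_j)\le4k\omega_k^2$.*

**Proof.** Suppose that the distance $w$ is positive, and put $t_{2k}=t$. The Gram matrix $\Gamma$ of $v_j(t_1),\dots,v_j(t_{2k})$ is then invertible. Let $\Gamma^{(i)}$ be $\Gamma$ with row and column $i$ deleted. By maximality,

$$
(\Gamma^{-1})_{ii}=\frac{\det\Gamma^{(i)}}{\det\Gamma}\le\frac{\det\Gamma^{(2k)}}{\det\Gamma}=\frac1{w^2},
$$

so $\operatorname{tr}\Gamma^{-1}\le2k/w^2$.

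By the definition of $\omega_k$, the $k+1$ smallest eigenvalues of $\Gamma$ are at most $2k\omega_k^2$. Hence $\operatorname{tr}\Gamma^{-1}\ge1/(2\omega_k^2)$. Comparing the two bounds proves the lemma. $\square$

We now replace each integral in (2.1) by an empirical mean. For $j=0$ this is the idea behind the transitional function of [13]. The recursion (2.2) lets us repeat it, with a contraction at each step.

**Proposition 3.** *We have*

$$
\mathcal H\le\lambda^\ell\|f_\ell\|^2+\frac{32\,k\omega_k^2}{b\lambda}\mathcal D_1(\lambda).
$$

**Proof.** Write $\mathbf f_j=f_j|_{\mathbf x^j}$ and $a_j=(\mathbb E\operatorname{dist}^2(\mathbf f_j,V_j))^{1/2}$. Thus $\mathcal H=a_0^2$ and $a_\ell=\|f_\ell\|$. By (2.1),

$$
e_j:=\mathbf f_j-G_j\mathbf f_{j+1}
=\int v_j(t)f_{j+1}(t)\,d\rho_X(t)-\frac1b\sum_{i=1}^bv_j(x_i^{j+1})f_{j+1}(x_i^{j+1}).
$$

Condition on $\mathbf x^j$. Then $v_j$ and $W_j$ are fixed, and the projection of $e_j$ onto $W_j^\perp$ is an average of $b$ independent centered vectors. Lemma 3 gives

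$$
\mathbb E\operatorname{dist}^2(e_j,W_j)\le\frac{4k\omega_k^2}{b}\|f_{j+1}\|^2 .
$$

Next write $\mathbf f_{j+1}=u+u'$ with $u\in V_{j+1}$ and $u'\perp V_{j+1}$. Then $G_ju\in V_j$, while the distance from $G_ju'$ to $U_j$ is at most $\frac12\sqrt\lambda$ times the norm of $u'$. Therefore

$$
\operatorname{dist}(\mathbf f_j,V_j)\le\operatorname{dist}(e_j,W_j)+\tfrac12\sqrt\lambda\,\operatorname{dist}(\mathbf f_{j+1},V_{j+1}).
$$

Minkowski's inequality yields

$$
a_j\le2\omega_k\sqrt{k/b}\,\|f_{j+1}\|+\tfrac12\sqrt\lambda\,a_{j+1}.
$$

Iterating, and using $\lambda^{j/2}\|f_{j+1}\|\le\|f_1\|$, we obtain

$$
a_0\le4\omega_k\sqrt{k/b}\,\|f_1\|+2^{-\ell}\lambda^{\ell/2}\|f_\ell\| .
$$

Square this bound and use $\lambda\|f_1\|^2\le\mathcal D_1(\lambda)$. $\square$

## 5. Estimates for the sample error

**Proposition 4.** *We have*

$$
\mathcal S\le\frac{\ell M^2}{b}\Big(2k+\min\{5\mathcal N(\lambda),d(\lambda)\}\Big).
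$$

**Proof.** By (2.2), $\dim V_0\le\sum_{j<\ell}(2k+\dim U_j)$. The bound $\dim U_j\le d(\lambda)$ is immediate, so it remains to prove $\mathbb E\dim U_j\le5\mathcal N(\lambda)$.

For probability measures $\mu,\nu$ on $X$, let $T=\int K_t\otimes K_t\,d\nu(t)$ act on $L^2_\mu$, and put $\mathcal N_{\mu,\nu}=\operatorname{tr}T(T+\lambda I)^{-1}$. Then

$$
\mathcal N_{\mu,\nu}=\min_A\Big\{\|A\|_{\rm HS}^2+\lambda^{-1}\int\|K_t-AK_t\|_{L^2_\mu}^2\,d\nu(t)\Big\},
$$

where $A$ ranges over Hilbert–Schmidt operators and the minimum is attained at $A=T(T+\lambda I)^{-1}$. Thus $\mathcal N_{\mu,\nu}$ is a minimum of affine functions of $\nu$. An operator and its adjoint have the same singular values, so the same holds as a function of $\mu$.

For the empirical measures $\hat\mu,\hat\nu$ of two independent blocks, it follows that

$$
\mathbb E\,\mathcal N_{\hat\mu,\hat\nu}\le\mathbb E\,\mathcal N_{\hat\mu,\rho_X}\le\mathcal N_{\rho_X,\rho_X}=\mathcal N(\lambda).
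$$

Apply this to $K^{(j)}$ and the blocks $\mathbf x^j,\mathbf x^{j+1}$. Each singular value of $G_j$ above $\sqrt\lambda/2$ contributes at least $1/5$ to $\mathcal N_{\hat\mu,\hat\nu}$, which completes the proof. $\square$

## 6. Estimates for the total error

### 6.1. Bounding the error from above

**Proof of Theorem 4.** Propositions 1, 3 and 4 give (2.4). For $\lambda=4\omega_k^2>0$ we have $d(\lambda)\le k-1$ and $\mathcal D_1(\lambda)\le M^2$. The last two terms of (2.4) then sum to at most $(32+6\ell)M^2k/b$. Since $b\ge m/(4\ell)$, this proves (2.5). If $\omega_k=0$, the same bound on these terms holds for every $\lambda>0$, and we let $\lambda\to0$. $\square$

### 6.2. Bounding the error from below

Because the outputs are bounded, a lower bound needs many *bounded* functions in a singular subspace. Lemma 1 shows that $O(k)$ points suffice to realize the capacity. On so few points, bounded functions are supplied by Vaaler's theorem [19]: every $k$-dimensional linear subspace of $\mathbb R^N$ meets $[-a,a]^N$ in a set of $k$-dimensional volume at least $(2a)^k$.

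**Lemma 4.** *Let $\nu$ be the empirical measure of a tuple of length $N\le4k$, and let $F\subset L^2_\nu$ have dimension $k\le m$. Let $0<a\le\frac M2\sqrt{k/m}$. For $f\in F$ with $|f|\le a$, let $\rho_f$ have marginal $\nu$ and outputs $\pm M$ with conditional mean $f$. Then every estimator, possibly randomized, satisfies*

$$
\sup_f\ \mathbb E_{\rho_f}\|f_{\mathbf z}-f\|_{L^2_\nu}^2\ge2^{-13}a^2 .
$$

**Proof.** Regard $F$ as a subspace of $\mathbb R^N$. A $k$-dimensional Euclidean ball of radius $a\sqrt k/16$ has volume at most $(a\sqrt{2\pi e}/16)^k$. By Vaaler's theorem, a maximal $a\sqrt k/16$-separated subset of $F\cap[-a,a]^N$ therefore has at least $(32/\sqrt{2\pi e})^k\ge e^{2k}$ elements. These are $a/32$-separated in $L^2_\nu$.

Bounding relative entropy by the $\chi^2$ divergence gives

$$
\mathrm{KL}(\rho_f^m\,\|\,\rho_0^m)\le ma^2/M^2\le k/4 .
$$

By Fano's inequality, any rule for identifying a uniformly chosen element of the separated set fails with probability at least $1-(k/4+\log2)/(2k)\ge1/2$. For the rule that picks the element nearest to $f_{\mathbf z}$, failure implies an estimation error of at least $a/64$. $\square$

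### 6.3. Deriving the minimax rates

**Proof of Theorem 1.** *Lower bound.* Fix $k\le m$ with $\tau_k>0$. Concatenate two maximizing tuples in (1.4) into $\mathbf u\in X^{4k}$, and let $\rho_X$ be its empirical measure. The nonzero singular values of $L_K$ are those of $K[\mathbf u,\mathbf u]/(4k)$. Since $K[\mathbf u,\mathbf u]$ contains the maximizing matrix as a submatrix, $\sigma_k\ge\tau_k/2$.

Take $F=\operatorname{span}\{\phi_1,\dots,\phi_k\}$ and

$$
a=\min\Big\{\frac M2\sqrt{k/m},\ R(\tau_k/2)^{2r}\Big\}.
$$

Every $f\in F$ with $|f|\le a$ satisfies (1.2). Applying Lemma 4 and maximizing over $k$ gives $\mathcal R_m\ge2^{-15-4r}\Psi_m$. The distributions used share one marginal, so revealing it does not help.

*Upper bound.* Put $\ell=\lceil2r\rceil$, and let $k_0$ be the least $k\le m$ with $R^2\tau_k^{4r}<M^2k/m$. If there is none, then $\Psi_m=M^2$ and the zero estimator suffices. Otherwise,

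$$
R^2\tau_{k_0}^{4r}\le\Psi_m,\qquad M^2(k_0-1)/m\le\Psi_m. \tag{6.1}
$$

If $k_0=1$, the zero estimator has risk $\mathcal D_\ell(\kappa^2)\le R^2\kappa^{4r}\le\Psi_m$. If $k_0\ge2$ and $m\le\ell$, it has risk at most $M^2\le\ell\Psi_m$.

In the remaining case, apply (2.5) with $k=4k_0\le8(k_0-1)$. Lemma 1 and Proposition 2 give

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|^2
\le4R^2(12\tau_{k_0})^{4r}+152\,\ell^2\frac{M^2k}{m}
\le\big(4\cdot12^{4r}+1216\,\ell^2\big)\Psi_m .\qquad\square
$$

The upper bound used (1.2) only through $\mathcal D_\ell(\lambda)\le R^2\lambda^{2r}$. Theorem 1 therefore also holds for the larger class in [13] defined by $\mathcal D(\lambda)\le c_q\lambda^q$, where $0<q\le1$, with $r=q/2$ and $R^2=c_q$.

**Proof of Theorem 2.** (a)$\Rightarrow$(b). Apply the Cauchy–Binet formula to a maximizing matrix in (1.4). The product of its first $k$ squared singular values is at most the sum of its squared $k\times k$ minors. Hence $(2k\tau_k)^k\le\binom{2k}{k}\Delta_k$, and so $\tau_k^k\le\Delta_k/k!$. It follows that $(\tau_kz)^k\le F_K(z)\le e^{Cz^p}$ for $z\ge1$. Take $z=k^{1/p}$.

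(b)$\Rightarrow$(a). Lemma 1 gives $\omega_j\le Cj^{-1/p}$. Since $\Delta_k\le\prod_{j\le k}(k\omega_j)$, we get $\Delta_k/k!\le(Ce)^k(k!)^{-1/p}$. Thus, for $z>0$,

$$
F_K(z)\le\sum_{k\ge0}2^{-k}\Big(\frac{(2Cez)^{pk}}{k!}\Big)^{1/p}\le2\exp\big((2Cez)^p/p\big).
$$

(b)$\Rightarrow$(c). Balance the two terms in (1.4) and apply Theorem 1.

(c)$\Rightarrow$(b). Put $\theta=4r/(4r+p)$, so that $\Psi_m\le Cm^{-\theta}$ by Theorem 1. For large $k$, the integer $m=\lfloor(M^2k/(2C))^{1/(1-\theta)}\rfloor$ satisfies $m\ge k$ and $M^2k/m\ge2Cm^{-\theta}$. Then (1.4) forces $R^2\tau_k^{4r}\le Cm^{-\theta}=O(k^{-4r/p})$.

Finally, the three conditions always hold for $p=2$, and $p_K$ is the infimum of the $p$ satisfying (a). This gives (1.5). When $p_K=0$, we also use $\Psi_m\ge\min\{M^2/m,R^2\kappa^{4r}\}$. $\square$

**Proof of Corollary 1.** Cover $X$ by $O(h^{-n})$ disjoint cubes of side $h$, and replace $K(x,\cdot)$ on each cube by a Taylor polynomial. The resulting kernel has rank $O(h^{-n})$ and uniform error $O(h^s)$. Lemma 2 gives $\tau_k=O(k^{-1/2-s/n})$, and Theorem 2 gives (1.6).

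For an analytic kernel, fix a sufficiently small $h$ and use Taylor polynomials of degree $j$. The rank is $O(j^n)$ and the error is $O(2^{-j})$. Hence $\tau_k\le Ce^{-ck^{1/n}}$ and $\Psi_m=O((\log m)^n/m)$.

For sharpness we use the Rudin–Shapiro polynomials [12]. They have $2^j$ coefficients equal to $\pm1$ and modulus at most $2^{(j+1)/2}$ on the unit circle. Their tensor products provide signs $\varepsilon_\xi$ such that

$$
\varphi_j(x)=2^{-jn/2}\sum_{\xi\in\mathbb Z^n\cap[2^j,2^{j+1})^n}\varepsilon_\xi\cos(2\pi\xi\cdot x)
$$

is bounded by $2^{n/2}$. By Bernstein's inequality for trigonometric polynomials, the symmetric kernel $K(x,t)=\sum_j2^{-js}\varphi_j(x-t)$ is $C^s$ when $s$ is not an integer.

Under Lebesgue measure on $[0,1]^n$, the $j$-th term contributes $2^{jn+1}$ singular values equal to $2^{-j(s+n/2)-1}$. These are limits of normalized singular values on uniform grids. Thus $\omega_k\ge ck^{-1/2-s/n}$, and Lemma 1 and Theorem 1 give the matching lower bound. $\square$

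**Proof of Theorem 3.** *Upper bound.* Take $\ell=\lceil2r\rceil$, $\lambda=m^{-2/(4r+\bar p)}$ and $k=\lceil\lambda^{-\bar p/2}\rceil$. Since $\mathcal N(\lambda)=O(\lambda^{-p_0/2})$, the first and last terms of (2.4) are $O(\lambda^{2r})$.

If $r\ge1/2$, the middle term is $O(1/m)$ by Lemma 1 and Proposition 2. If $r<1/2$, then $\mathcal D_1(\lambda)\le R^2\lambda^{2r}$ and

$$
\frac{k\omega_k^2}{b\lambda}=O\big(\lambda^{\bar p/p-(1-2r)}\big)=O(1).
$$

This proves (1.7).

*Lower bound.* For $N=1,2,4,\dots$, let $A_N$ be a set of $N$ points with uniform measure $\nu_N$, and let $T_N=[-1,1]^{A_N}$. Let $X$ be the one-point compactification of the disjoint union of all these sets. Put $\beta_N=N^{1/2-1/p}$ and

$$
K(x,t)=\beta_N\,t(x)\quad\text{for }x\in A_N,\ t\in T_N,
$$

with $K=0$ elsewhere. This kernel is continuous because $p<2$. The blocks with $N\le k/2$ have total rank at most $k$, and the other entries are $O(k^{1/2-1/p})$. Lemma 2 therefore gives $\tau_k=O(k^{-1/p})$.

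Consider marginals $(1-\eta)\nu_N+\eta\pi$, where $0<\eta\le1/2$ and $\pi$ is a probability measure on $T_N$. Extending functions on $A_N$ by zero, we have

$$
L_{\tilde K}f=\eta(1-\eta)\beta_N^2\int\langle f,t\rangle_{\nu_N}\,t\,d\pi(t). \tag{6.2}
$$

We take outputs $\pm M$ on $A_N$ and zero on $T_N$. Let $N$ be the largest power of two not exceeding $m^{\bar p/(4r+\bar p)}$. We apply Lemma 4 with $F=L^2_{\nu_N}$ and $k=N$.

Suppose first that $\bar p=p_0$. Let $\pi$ be uniform on the columns of an $N\times N$ Hadamard matrix, and let $\eta=\frac12N^{2/p-2/p_0}$. By (6.2), $L_{\tilde K}$ is the projection onto functions supported on $A_N$, multiplied by a number between $\frac14N^{-2/p_0}$ and $N^{-2/p_0}$. So the decay condition holds, and every $f$ on $A_N$ bounded by

$$
a=\min\Big\{\frac M2\sqrt{N/m},\ R\big(N^{-2/p_0}/4\big)^r\Big\}
$$

satisfies (1.2). A sample from this model can be simulated from a sample of $\rho_f$. The risk is therefore at least $2^{-14}a^2$.

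Suppose next that $\bar p>p_0$, so that $r<1/2$. For $t\in T_N$, take $\pi=\delta_t$, $\eta=1/(2m)$ and $f=at$, where

$$
a=\min\Big\{\frac M2\sqrt{N/m},\ R\big(\beta_N^2/(4m)\big)^r\Big\}.
$$

The operator (6.2) has rank at most one. Its eigenvalue on $t$ lies between $\beta_N^2\|t\|_{\nu_N}^2/(4m)$ and $1$. So the decay condition holds, and (1.2) follows from $\|t\|_{\nu_N}\le\|t\|_{\nu_N}^{2r}$. With probability at least $1/2$ the sample misses $T_N$. Conditionally on this event, it is a sample from $\rho_f$. The risk is therefore at least $2^{-15}a^2$.

In both cases, the choice of $N$ gives $a^2\asymp m^{-4r/(4r+\bar p)}$. $\square$

### 6.4. Adaptivity and confidence

**Proof of Theorem 5.** Put $J=\lceil\log_2(2/\delta)\rceil$ and $m'=\lfloor m/(2J)\rfloor$. Form $J$ disjoint groups of $m'$ observations, and keep the remaining $v\ge m/2$ observations for validation.

For each group, each $k\ge1$ and each $1\le\ell<m'$, take the estimator in (2.5) and clip it to $[-M,M]$. Select the candidate that minimizes its mean squared validation error plus $\zeta(k+\ell)$, where $\zeta=22M^2/v$. If there are no candidates, output zero.

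For a candidate $f$, let $e(f)=\|f-f_\rho\|^2$. The variable $(f(x)-y)^2-(f_\rho(x)-y)^2$ has mean $e(f)$, absolute value at most $4M^2$, and second moment at most $16M^2e(f)$. Condition on the training groups. By Bernstein's inequality, its validation mean $\hat e(f)$ satisfies

$$
|\hat e(f)-e(f)|\le e(f)/2+\zeta u
$$

with probability at least $1-2e^{-u}$.

Take $u=k+\ell+\log(4J/\delta)$ and sum over the candidates. With probability at least $1-\delta/2$, every candidate $f$ then satisfies

$$
e(f_{\mathbf z})\le3e(f)+4\zeta\big(k+\ell+\log(4J/\delta)\big). \tag{6.3}
$$

Now put $\ell=\lceil2r\rceil$, and let $k_0$ be as in the proof of Theorem 1. If $m'\le\ell$ or $k_0$ does not exist, the trivial bound $4M^2$ suffices.

Otherwise take $k=4k_0$. Since $m'\ge m/(4J)$, (2.5) and (6.1) bound the expected error of the corresponding candidate in each group by $C_r''J(\Psi_m+M^2/m)$. By Markov's inequality and independence, one of these $J$ candidates has at most twice that error with probability at least $1-2^{-J}\ge1-\delta/2$. Substituting it into (6.3) and using (6.1) proves the theorem. $\square$

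Two questions remain open. We have not determined the optimal dependence on $\delta$. Also, the estimator (2.3) is recomputed for each query point and searches $X$ for centers, and we do not know whether a single kernel expansion can always attain the same risk.

Table 1 collects the notation.

**Table 1**

| Notation | Meaning | Section |
|---|---|---|
| $\mathcal R_m$, $\Psi_m$ | Minimax risk and its order | 1 |
| $\tau_k$ | Largest normalized median singular value | 1 |
| $\Delta_k$, $p_K$ | Maximal determinant and order of $F_K$ | 1 |
| $W_j$, $U_j$, $V_j$ | Spaces defining the estimator | 2.1 |
| $\mathcal H$, $\mathcal S$ | Hypothesis error and sample error | 2.1 |
| $\omega_k$ | Analogue of $\tau_k$ for matrices of all shapes | 2.2 |
| $\mathcal D_\ell(\lambda)$ | Approximation error of order $\ell$ | 2.3 |
| $\mathcal N(\lambda)$, $d(\lambda)$ | Marginal-dependent and marginal-free dimensions | 2.3 |

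## References

[1] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

[2] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[3] S. Fischer, I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. 21 (2020).

[4] J. Forster, M.K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002) 76–102.

[5] I. Fredholm, Sur une classe d'équations fonctionnelles, Acta Math. 27 (1903) 365–390.

[6] S.A. Goreinov, E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001) 47–51.

[7] Z.-C. Guo, L. Shi, Optimal rates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 47 (2019) 662–701.

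[8] Y. Mao, L. Shi, Z.-C. Guo, Coefficient-based regularized distribution regression, arXiv:2208.12427.

[9] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

[10] A. Pietsch, Eigenvalues and s-Numbers, Cambridge University Press, 1987.

[11] A. Rudi, L. Rosasco, Generalization properties of learning with random features, in: Advances in Neural Information Processing Systems 30, 2017.

[12] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959) 855–859.

[13] L. Shi, Learning theory estimates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 34 (2013) 252–265.

[14] D.A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012) 83–91.

[15] N. Srinivas, A. Krause, S. Kakade, M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, in: International Conference on Machine Learning, 2010.

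[16] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Conference on Learning Theory, 2009.

[17] H. Sun, Q. Wu, Least square regression with indefinite kernels and coefficient regularization, Appl. Comput. Harmon. Anal. 30 (2011) 96–109.

[18] R. Takhanov, On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139.

[19] J.D. Vaaler, A geometric inequality with applications to linear forms, Pacific J. Math. 83 (1979) 543–553.

[20] V. Vovk, Competitive on-line statistics, Int. Stat. Rev. 69 (2001) 213–248.

[21] C. Wang, On the optimality of random features under general conditions: misspecified cases and robust learning, arXiv:2610.18333.
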